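# Learning to Deliver Consistent Panoramic Scenes to a Viewer Who Forgets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Steiger, Wu, and Li measure the visual consistency of wireless panoramic scene delivery with a switching cost and a variance. The first compares each frame with its predecessor, and the second compares all pairs of frames equally. We ask how hard learning is between these extremes, when frames $l$ slots apart are compared with weight $\kappa(l)$. The optimal policy can then beat every fixed arm by a linear margin. We develop an algorithm that explores by subsidizing one arm at a time, and we bound its regret against the optimal history-dependent policy by an explicit functional of $\kappa$. If the viewer remembers visible quality changes, the bound is minimax optimal up to a constant for every nonincreasing $\kappa$. If the viewer remembers squared quality differences and is sufficiently risk-averse, it is optimal up to a factor $\log\log T$, and up to a constant for power laws. In both cases, $\kappa(l)\propto l^{-1-\theta}$ gives minimax regret $\Theta(T^{(2-2\theta)/(3-2\theta)})$ for $\theta<1/2$ and $\Theta(\sqrt T)$ for $\theta\ge1/2$.**

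***Index Terms*—Panoramic scene delivery, risk-averse bandits, switching costs, fading memory, minimax regret.**

## I. Introduction

An edge server streaming an interactive panoramic scene must choose, for each frame, which portion to send and at what quality. The frame is displayed only if the portion covers the viewport and the transmission succeeds. Steiger, Wu, and Li [1] model this as a multi-armed bandit. Their quality of experience (QoE) subtracts two penalties from the cumulative quality: the number of visible quality switches, and the variance of perceived quality over the session.

Both penalties are sums of comparisons between pairs of frames. The first describes a viewer who remembers one frame, and the second a viewer who never forgets. Real viewers lie in between. Judgments of picture quality favor recent content [2], and forgetting is often described by a power law [3].

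The distinction matters for learning. Over $T$ frames, the minimax regret has order $\sqrt T$ with switching costs alone [4], but order $T^{2/3}$ with the variance [5], [6]. We therefore ask: *how quickly must the viewer forget for consistency to leave the $\sqrt T$ rate intact, and what is the rate otherwise?*

The analysis in [1] replaces the optimal policy by the best fixed arm. With fading memory, that replacement can lose $\Omega(T)$. The server must compete with a controller whose state is the entire history, and it can never reset that state.

### A. Related Work

*1) Panoramic Scene Delivery and Risk-Averse Bandits:* The closest work is [1], which gives instance-dependent bounds for the two extreme penalties. Later work [7] studies richer feedback. For the session-wide variance, Sani, Lazaric, and Munos [5] proved an $O(T^{2/3})$ upper bound, and Vakili and Zhao [6] a matching lower bound. The framework of [8] treats other functions of the empirical reward distribution, which do not depend on the order of the frames.

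*2) Bandits with Switching Costs and Memory:* Stochastic bandits can be learned with $O(\log\log T)$ switches [4], and [9], [10] quantify the loss from using fewer. We borrow their doubly exponential schedules and scale-by-scale testing. For unknown bounded-memory effects, [11] obtains $\widetilde O(T^{2/3})$ regret against fixed arms. For tallying bandits, [12] obtains $\widetilde O(WK\sqrt T)$ against all action sequences, with $K$ arms and memory $W$. Hard window constraints on actions are studied in [13].

Applying a tabular reinforcement learning bound [14] to a memory of $W$ frames involves exponentially many states. In our problem the memory law is known, and memories of almost $\sqrt T$ frames turn out not to change the rate. We know of no earlier minimax characterization for the penalties between the two extremes.

*3) Inverse-Gap Weighting:* Our sampling rule descends from inverse-gap weighting [15], and Lemma 3 resembles the epoch induction of [16]. Our subsidies optimize the same kind of ratio as the policy covers of [17] for episodic problems. Lemma 2 starts from the usual simulation argument [18]. The new task is to control the regret of plans that are interrupted at random times, with no resets and no mixing assumption.

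### B. Our Contributions

1) We extend the QoE of [1] to an arbitrary memory kernel.
2) We propose ***S**taged **E**xploration with **A**rm-**L**evel **S**ubsidies* (SEALS). Its regret against the optimal history-dependent policy is $O(\Psi)$ for every kernel, with $\Psi$ defined in (3) (Theorem 1).
3) We prove lower bounds for both types of comparison in [1] (Theorem 2). They allow the learner to time its switches using delivery failures.
4) We obtain the exact minimax order for every power law, with a transition at forgetting exponent $1/2$ (Corollary 1).

Section II gives the model and Section III the algorithm. Sections IV and V prove the upper and lower bounds. Section VI evaluates them, and Section VII concludes.

## II. Problem Setting

### A. Delivery Model

As in [1], there are $N$ portions and $M$ quality levels with utilities $0<q_1<\dots<q_M$. Each of the $K=MN\ge2$ pairs is an arm. Arm $i$ has utility $q(i)$ and an unknown delivery probability $\mu_i\in[0,1]$, and outcomes are independent over time.

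In slot $t$ the server plays arm $I_t$ and observes the delivery indicator $Z_t$. The viewer perceives quality $x_t=q(I_t)Z_t$. The horizon $T\ge4$ is known.

### B. Consistency under Fading Memory

A *memory kernel* is a function $\kappa:\{1,\dots,T-1\}\to[0,\infty)$ with $\sum_l\kappa(l)\le1$. It may depend on $T$. A *comparison* is a function $d$ of two perceived qualities with $0\le d\le d_{\max}$ and $d(0,0)=0$. The server knows both. The two comparisons in [1] are
$$d_V(x,y)=(x-y)^2,\qquad d_C(x,y)=\mathbb 1\{x\ne y,\ xy>0\}.$$
For a string $x=(x_1,\dots,x_h)$ with $h\le T$, define
$$u(x)=\alpha_R\sum_t x_t-\alpha_V\sum_{s<t}\kappa(t-s)\,d(x_s,x_t)-\alpha_C\sum_{t\ge2}d_C(x_{t-1},x_t),\tag{1}$$
where $\alpha_R,\alpha_V>0$ and $\alpha_C\ge0$. We set $\mathrm{QoE}(T)=\mathbf E[u(x_{1:T})]$ and write $\rho=\alpha_R/\alpha_V$ for the risk tolerance.

Since $\sum_t(x_t-\bar x)^2=\frac1T\sum_{s<t}(x_s-x_t)^2$, the choice $d=d_V$, $\kappa\equiv1/T$ gives exactly the QoE of [1].

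### C. Regret

Following [1], let $\mathrm{Reg}(T)=\mathrm{QoE}^*(T)-\mathrm{QoE}(T)$, where the benchmark is the best history-dependent policy that knows $\mu$. The minimax regret $\mathrm{Reg}^*(T)$ is the infimum over policies of $\sup_\mu\mathrm{Reg}(T)$.

**Example.** Take $d=d_V$, unit weights $\alpha$, and $\kappa(1)=1/2$ with no other lags. One arm has utility 4 and success probability $0.9$. Another has utility 2 and never fails, and the rest always fail. The best fixed arm is the first, earning $2.16$ per slot in the long run.

Now insert one frame of utility 2 after each failure. It earns $2$, lowers the expected squared-difference penalty by $3.2$, and has expected switching cost $0.9$. The rate becomes $(2.16+0.1\cdot4.3)/1.1>2.35$, so every fixed arm has linear regret.

Our bounds depend on the kernel through
$$\Phi(y)=\sum_l\kappa(l)\min\{l,y\},\qquad y\ge0.\tag{2}$$
This bounds the total weight of comparisons between $y$ consecutive frames and all later frames. It is concave and nondecreasing, with $\Phi(y)\le y$. Minimizing over real $n\in[2,T/2]$, define
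$$\Psi=\min_n\Big\{\frac T{\sqrt n}+\sum_{k\ge0}\Phi\big(T(n/T)^{2^k}\big)\Big\},\qquad \Psi_0=\min_n\Big\{\frac T{\sqrt n}+\Phi(n)\Big\}.\tag{3}$$
The arguments in the series at least halve at each step, and only $O(\log\log T)$ of them exceed 1. Hence
$$\sqrt T\le\Psi_0\le\Psi=O\big(\min\{\Psi_0\log\log T,\ T^{2/3}\}\big).\tag{4}$$

Put $B=\alpha_Rq_M+2\alpha_Vd_{\max}+2\alpha_C$ and $\phi(y)=\alpha_Vd_{\max}\Phi(y)+\alpha_C$. The function $\phi$ is concave, nondecreasing, and subadditive. The upper bound uses only the following two consequences of (1).

**(P1)** Changing one entry of $x$ changes $u(x)$ by at most $B$, and $|u(x)|\le B|x|$, where $|x|$ is the length.

**(P2)** For a concatenation $xy$,
$$0\le u(x)+u(y)-u(xy)\le\phi(\min\{|x|,|y|\}).$$

## III. Algorithm Design

In the example, the second arm is useful only immediately after failures. Sampling such an arm in isolation is wasteful. SEALS pays a planner to use the arm and lets the planner choose when.

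### A. Plans with Subsidies

For a model $\nu\in[0,1]^K$ and subsidies $b\in\mathbb R^K$, let
$$G_h(\nu,b)=\max_{\text{policies}}\mathbf E_\nu\Big[u(x_{1:h})+\sum_{t\le h}b_{I_t}\Big],\qquad g(\nu,b)=G_T(\nu,b)/T.$$
As a maximum of affine functions, $g$ is convex in $b$. It is also nondecreasing, and adding $c$ to every subsidy adds $c$ to $g$.

Define $F(x)=u(x)$ for $|x|=T$. For shorter strings, define
$$F(x)=\max_i\big\{b_i+\nu_iF(x,q(i))+(1-\nu_i)F(x,0)\big\}.\tag{5}$$
The *plan* $\pi(\nu,b)$ plays a maximizer in (5) after each history.

### B. Staged Arm Selection

Let $n$ attain the minimum defining $\Psi$. Set
$$n_k=T(n/T)^{(3/2)^k},\qquad \varepsilon_k=KB\sqrt{\frac{8(1+\ln(n/n_k))}{n_k}},\qquad\gamma_k=\varepsilon_{k+1}+\frac{8\phi(n_k)}{n_k}.$$
Let $J\ge1$ be the first index with $n_J\le1$, and let $\mathbf 1_i$ be the $i$th unit vector. Start with $\nu=0$. For $k=J-1,\dots,0$, stage $k$ does the following.

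1) For each arm $i$, find $\beta_i>0$ with $g(\nu,\beta_i\mathbf 1_i)=g(\nu,0)+\gamma_k$.
2) For each arm $i$ in turn, run a *block*. Start $\pi(\nu,\beta_i\mathbf 1_i)$ from the empty history, and stop once it has played arm $i$ exactly $m_i=\lceil n_k\gamma_k/\beta_i\rceil$ times.
3) After all $K$ blocks, replace each $\nu_i$ by the mean of the $m_i$ outcomes of arm $i$ in its own block.

After stage 0, run $\pi(\nu,0)$ from the empty history as a final block. The algorithm halts whenever the session reaches slot $T$.

By (P1), $\beta-2B\le g(\nu,\beta\mathbf 1_i)-g(\nu,0)\le\beta$ for $\beta\ge0$. Thus $\beta_i$ exists and
$$\gamma_k\le\beta_i\le\gamma_k+2B.\tag{6}$$

For $d=d_C$, a plan can play a single arm, and $\beta_i$ is $\gamma_k$ plus the estimated gap of arm $i$. For general $d$, evaluating (5) can take exponential time. Our guarantee concerns regret only.

## IV. Quality of Experience Regret Guarantee

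We bound the regret of one block, then the accuracy of the estimates, and finally sum over blocks. Fix the true $\mu$, and write
$$g^*=g(\mu,0),\qquad H(b)=g(\mu,b)-g^*,\qquad\psi(\tau)=\phi(\min\{\tau,T-\tau\}).$$
For a model $\nu$, let $r_i=B|\nu_i-\mu_i|$ and define
$$\mathrm{err}(\nu)=H(2r).$$
This quantity discounts errors on arms that good policies rarely use. Convexity and $H(0)=0$ give $-H(-r)\le H(r)\le\mathrm{err}(\nu)/2$.

**Lemma 1.** *For all $\nu,b$ and $0\le\tau\le T$,*
$$|G_{T-\tau}(\nu,b)-(T-\tau)g(\nu,b)|\le2\psi(\tau).$$

*Proof.* Let $f(h)=G_h(\nu,b)-hg(\nu,b)$, so $f(0)=f(T)=0$. Splitting an optimal policy, or concatenating two, gives by (P2)
$$0\le f(h)+f(j)-f(h+j)\le\phi(\min\{h,j\})\qquad(h+j\le T).\tag{7}$$
For $0\le h<T$, let $h'=(h+\tau)\bmod T$. We claim that
$$|f(h')-f(h)-f(\tau)|\le\phi(\tau).$$
If $h+\tau\le T$, this follows from (7). Otherwise let $j=T-h<\tau$, so that $h'+j=\tau$. Both $f(h)+f(j)$ and $f(h')+f(j)-f(\tau)$ lie in $[0,\phi(\tau)]$, and subtracting proves the claim.

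The map $h\mapsto h'$ is a permutation, so averaging over $h$ gives $|f(\tau)|\le\phi(\tau)$. Apply this to the smaller of $\tau$ and $T-\tau$, and use $|f(\tau)+f(T-\tau)|\le\psi(\tau)$ from (7). □

**Lemma 2.** *For all $\nu$ and $b$,*
$$g(\mu,b-r)\le g(\nu,b)\le g(\mu,b+r).\tag{8}$$
*Moreover, run $\pi(\nu,b)$ under $\mu$ until a stopping time $\tau\le T$. If $\sum_{t\le\tau}b_{I_t}\le S$ surely and $\gamma=g(\nu,b)-g(\nu,0)$, then*
$$\mathbf E[\tau g^*-u(x_{1:\tau})]\le2S+\mathbf E\big[7\psi(\tau)+2\tau(\mathrm{err}(\nu)-\gamma)\big].\tag{9}$$

*Proof.* By (P1) and backward induction, changing one entry changes $F$ by at most $B$. Replacing $\nu_i$ by $\mu_i$ therefore changes the expression in braces in (5) by at most $r_i$.

Under $\mu$ and any policy, $F(x_{1:t})+\sum_{s\le t}(b-r)_{I_s}$ is thus a supermartingale. This gives the first inequality in (8). Exchanging $\mu$ and $\nu$ gives the second.

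Let $Y=\mathbf E[u(x_{1:\tau})]$ and $P=\mathbf E[\sum_{t\le\tau}r_{I_t}]$. Under $\mu$ and the plan, $F(x_{1:t})+\sum_{s\le t}(b+r)_{I_s}$ is a submartingale. By (P2), $F(x_{1:\tau})\le u(x_{1:\tau})+G_{T-\tau}(\nu,b)$. Optional stopping and Lemma 1 yield
$$Y+P+S\ge\mathbf E[\tau g(\nu,b)-2\psi(\tau)].$$
By (8), $g(\nu,b)\ge g^*+H(-r)+\gamma$. Hence
$$Y+P\ge\mathbf E\big[\tau\big(g^*+\gamma-\tfrac12\mathrm{err}(\nu)\big)-2\psi(\tau)\big]-S.\tag{10}$$

Next, follow the plan until $\tau$ and continue with a policy attaining $G_{T-\tau}(\mu,2r)$. With subsidies $2r$, the combined policy has value at most $Tg(\mu,2r)$. So (P2) and Lemma 1 give
$$Y+2P\le\mathbf E\big[\tau(g^*+\mathrm{err}(\nu))+3\psi(\tau)\big].\tag{11}$$
Subtracting (11) from twice (10) proves (9). □

For the next lemma, suppose that each block reads the outcomes of its subsidized arm from its own infinite i.i.d. list. This leaves the law of the process unchanged. It also defines the estimate $\nu^k$ produced by stage $k$ even if the session ends earlier. We set $\nu^J=0$.

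**Lemma 3.** *There is a random variable $\eta\ge0$ such that $\mathrm{err}(\nu^k)\le\varepsilon_k+\eta$ for all $0\le k\le J$, and*
$$\mathbf E[\eta]\le\frac{KB}n\sum_{k<J}\sqrt{n_k}.$$

*Proof.* Consider stage $k$, and let $r$ be the error vector of $\nu^{k+1}$. By (8), $H(\beta_i\mathbf 1_i-r)\le\gamma_k+H(r)$. Convexity then gives
$$H(\tfrac12\beta_i\mathbf 1_i)\le\tfrac12H(\beta_i\mathbf 1_i-r)+\tfrac12H(r)\le\tfrac12\big(\gamma_k+\mathrm{err}(\nu^{k+1})\big).$$
Define
$$z_i=\frac{\varepsilon_k\beta_i}{2K\gamma_k},\qquad\eta_k=\max_i\big(2B|\nu_i^k-\mu_i|-z_i\big)^+.$$
Since $\varepsilon_k\le\varepsilon_{k+1}\le\gamma_k$, the vector $z$ is a convex combination of $0$ and the vectors $\frac12\beta_i\mathbf 1_i$. Therefore
$$\mathrm{err}(\nu^k)\le H(z)+\eta_k\le\frac{\varepsilon_k}{2\gamma_k}\big(\gamma_k+\mathrm{err}(\nu^{k+1})\big)+\eta_k.$$
Initially $\mathrm{err}(\nu^J)\le2B\le\varepsilon_J$. Downward induction gives $\mathrm{err}(\nu^k)\le\varepsilon_k+\sum_{j=k}^{J-1}\eta_j$, so we take $\eta=\sum_{k<J}\eta_k$.

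Given $\nu^{k+1}$, the numbers $m_i$ and $z_i$ are fixed. Integrating Hoeffding's inequality bounds the conditional mean of the $i$th term of $\eta_k$ by
$$\int_{z_i}^\infty2e^{-m_is^2/(2B^2)}\,ds\le\frac{2B^2}{m_iz_i}e^{-m_iz_i^2/(2B^2)}.$$
We have $m_iz_i\ge n_k\varepsilon_k/(2K)$, and $z_i\ge\varepsilon_k/(2K)$ by (6). Summing over arms,
$$\mathbf E[\eta_k]\le\frac{4K^2B^2}{n_k\varepsilon_k}\exp\Big(-\frac{n_k\varepsilon_k^2}{8K^2B^2}\Big)\le\frac{KB\sqrt{n_k}}n.\qquad\square$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every kernel, comparison, and instance, SEALS satisfies*
$$\mathrm{Reg}(T)\le CK^2B\,\Psi.$$

*Proof.* Let $\tau_1,\tau_2,\dots$ be the lengths of the exploration blocks that are started. By (P2), the utility of the session is at least the sum of the block utilities minus $\sum_j\phi(\tau_j)$.

Apply (9) to each block, conditionally on the past. In stage $k$ we have $n_k>1$ and $n_k\gamma_k\ge2B$, so (6) allows $S=3n_k\gamma_k$. The final block has $S=\gamma=0$, and its length $\tau$ satisfies
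$$\psi(\tau)\le\phi\Big(\sum_j\tau_j\Big)\le\sum_j\phi(\tau_j).$$
Charge this term to the exploration blocks. By Lemma 3, a block of length $\tau$ in stage $k$ is then charged at most
$$6n_k\gamma_k+15\phi(\tau)+2\tau(\varepsilon_{k+1}+\eta-\gamma_k).$$
Concavity gives $\phi(\tau)\le\phi(n_k)(1+\tau/n_k)$. By the choice of $\gamma_k$, the charge is at most
$$6n_k\varepsilon_{k+1}+63\phi(n_k)+2\tau\eta.$$
The final block has remaining charge at most $2\tau(\varepsilon_0+\eta)$. Since the lengths sum to $T$,
$$\mathrm{Reg}(T)\le K\sum_{k<J}\big(6n_k\varepsilon_{k+1}+63\phi(n_k)\big)+2T\varepsilon_0+2T\,\mathbf E[\eta].\tag{12}$$

Let $y_k=\ln(T/n_k)=(3/2)^ky_0$, where $y_0\ge\ln2$. Then
$$n_k\varepsilon_{k+1}\le KB\sqrt{8T(1+3y_k/2)}\;e^{-y_k/4},\qquad \sqrt{n_k}=\sqrt n\,e^{-(y_k-y_0)/2}.$$
These sum to $O(KB\sqrt T)$ and $O(\sqrt n)$, respectively. In particular, the last two terms of (12) are $O(KBT/\sqrt n)$.

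Finally, $n_{2k}$ and $n_{2k+1}$ are at most $T(n/T)^{2^k}$. Hence $\sum_{k<J}\phi(n_k)\le B(J+2\Psi)$, where $J=O(\log\log T)$. Substituting into (12) completes the proof. □

**Remark 1** (interpretation of the bound)**.** Committing after about $n$ samples costs $T/\sqrt n$. The term $\Phi(n)$ pays for the viewer's memory of the last stage, and the rest of the series pays for the earlier stages. No bound on block lengths is needed, because the term $-2\gamma\tau$ in (9) offsets the memory cost of a long block.

## V. Regret Lower Bounds

Throughout this section, $\kappa$ is nonincreasing and $T$ is large. The constants $c,C>0$, and the threshold on $T$, depend only on the weights $\alpha$, the utilities, and the margin $\delta$ in Theorem 2. Let
$$\omega_t=\sum_{s\ne t}\kappa(|t-s|),\qquad\bar\omega=\frac1T\sum_t\omega_t\le2.$$
For the variance of [1], $\bar\omega=1-1/T$.

A learner can hide a switch from short lags by making it just after a failure, as in [1]. We show that it cannot hide the switch from long lags. Set $\ell=\lceil T^{1/4}\rceil$ and split
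$$\kappa_0(l)=\min\{\kappa(l),\kappa(\ell)\},\qquad\kappa_1=\kappa-\kappa_0.$$
Then $\kappa_0$ is nonincreasing and constant on $[1,\ell]$, and $\sum_ll\kappa_1(l)\le\ell$. Write $\Phi_0,\omega^0_t,\bar\omega^0$ for the quantities built from $\kappa_0$, so that $\Phi_0\ge\Phi-\ell$. For $a\in\{0,1\}^T$, define
$$\|a\|=\sum_ta_t,\qquad\mathrm{cut}(a)=\sum_{s<t}\kappa_0(t-s)|a_s-a_t|.$$

**Lemma 4.** *(i) Suppose an interval of $h$ slots contains at least $m\ge1$ ones and $m$ zeros of $a$. Then the pairs inside it contribute at least $\frac17\sum_{l<h}\kappa_0(l)\min\{l,m\}$ to $\mathrm{cut}(a)$.*

*(ii) $\sum_ta_t(\bar\omega^0-\omega_t^0)\le\mathrm{cut}(a)$.*

*Proof.* Let $w(A)$ be the $\kappa_0$-weight of the pairs inside a set $A$. Moving the elements of $A$ next to each other shortens every lag, so
$$w(A)\le w_{|A|},\qquad\text{where } w_j=\sum_l\kappa_0(l)(j-l)^+.$$

(i) If the interval has $j$ ones, its contribution is at least
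$$w_h-w_j-w_{h-j}=\sum_{l<h}\kappa_0(l)\min\{l,j,h-j,h-l\}\ge\sum_{l\le h/2}\kappa_0(l)\min\{l,m\}.$$
For $l\ge2$, the term $\kappa_0(l)\min\{l,m\}$ is at most three times the term at $\lfloor l/2\rfloor$. This map is at most two-to-one, and including $l=1$ gives the factor 7.

(ii) Let $A$ be the set of ones. Since $w_j/j$ is nondecreasing, $w(A^c)\le(1-|A|/T)w_T$. Thus
$$\sum_{t\in A}\omega^0_t=2w_T-2w(A^c)-\mathrm{cut}(a)\ge|A|\bar\omega^0-\mathrm{cut}(a).\qquad\square$$

Let $\mathcal F_t$ contain the learner's random seed and all observations through slot $t$.

**Lemma 5.** *Let $a_t\in\{0,1\}$ be $\mathcal F_{t-1}$-measurable, and let $\xi_t$ be martingale differences with $|\xi_t|\le1$. With $\sigma_T=4\sqrt{6\ln T/\ell}=o(1)$,*
$$\Big|\mathbf E\sum_{s<t}\kappa_0(t-s)\xi_sa_t\Big|\le\sigma_T\,\mathbf E[\mathrm{cut}(a)]+\ell+2.$$

*Proof.* By Azuma's inequality and a union bound, the following holds except with probability $2/T$. Every sum of $\xi$ over at most $\ell$ consecutive slots has absolute value at most $\sqrt{6\ell\ln T}$.

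Fix $o\in\{1,\dots,\ell\}$ and split the slots from $o$ onward into intervals $[v,v+\ell)$. Terms with $s<o$ contribute at most $\ell$. For $s\in[v,v+\ell)$ we have $\mathbf E[\xi_sa_v]=0$. The remaining terms therefore have the same mean as
$$\sum_v\sum_{t>v}(a_t-a_v)\sum_{s=v}^{\min\{v+\ell,t\}-1}\kappa_0(t-s)\xi_s.$$
This is at most $T$ in absolute value, so the exceptional event contributes at most 2.

The inner weights are nondecreasing in $s$. With $l=t-v$, the largest is
$$\kappa_0(\max\{1,l-\ell+1\})\le\kappa_0(\lceil l/2\rceil).$$
This holds for $l\le2\ell$ because $\kappa_0$ is maximal on $[1,\ell]$, and for $l>2\ell$ by monotonicity. Outside the exceptional event, summation by parts bounds the inner sum by $\kappa_0(\lceil l/2\rceil)\sqrt{6\ell\ln T}$.

Let $D(l)=\sum_v|a_{v+l}-a_v|$, summed over all $1\le v\le T-l$. Averaging over $o$ bounds the main term by
$$\sqrt{6\ln T/\ell}\;\sum_l\kappa_0(\lceil l/2\rceil)\,\mathbf E[D(l)].$$
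Since $D(l)\le D(\lfloor l/2\rfloor)+D(\lceil l/2\rceil)$, the sum is at most $4\,\mathbf E[\mathrm{cut}(a)]$. □

**Theorem 2.** *Let $\kappa$ be nonincreasing.*

*(a) If $d=d_C$ and $M\ge2$, then $\mathrm{Reg}^*(T)\ge c\Psi$.*

*(b) If $d=d_V$ and $\rho\le(\frac12-\delta)\bar\omega q_M$ for a fixed $\delta>0$, then $\mathrm{Reg}^*(T)\ge c\Psi_0$.*

*Proof of (a).* Fix a policy with worst-case regret $\mathcal R$. Fixed arms pay no penalty here, so the arm with the highest mean quality is optimal.

In the *tied instance*, one arm of level 1 succeeds with probability $1/2$. One arm of level $M$ succeeds with probability $p=q_1/(2q_M)$. We call these two arms active, and all others always fail. Let $a_t$ indicate a play of the active level-$M$ arm.

*Step 1: the cut is paid for.* Let $\widetilde Z_t=Z_t$ on active arms and $\widetilde Z_t=1$ otherwise. Then $p_t=\mathbf E[\widetilde Z_t\mid\mathcal F_{t-1}]\ge p$. Each inactive play costs $\alpha_Rq_1/2$ in regret and belongs to pairs of total weight at most 2. Hence
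$$C\mathcal R\ge\mathbf E\sum_{s<t}\kappa_0(t-s)|a_s-a_t|\widetilde Z_s\widetilde Z_t\ge p\,\mathbf E\sum_{s<t}\kappa_0(t-s)|a_s-a_t|\widetilde Z_s.$$
Use $|a_s-a_t|=a_s+(1-2a_s)a_t$, and apply Lemma 5 to $\xi_s=(1-2a_s)(\widetilde Z_s-p_s)$. The last expectation is at least $(p-\sigma_T)\mathbf E[\mathrm{cut}(a)]-\ell-2$. So in the tied instance,
$$\mathbf E[\mathrm{cut}(a)]\le C(\mathcal R+\ell).\tag{13}$$

*Step 2: both active arms are sampled.* We claim that there is a constant $C_1$ with the following property. If integers $m\ge1$ and $t\le T$ satisfy
$$m\le2t/3,\qquad t\ge C_1\mathcal R\sqrt m,\tag{14}$$
then, with probability at least $1/2$ in the tied instance, both active arms have at least $m$ plays by slot $t$.

To see this, raise the success probability of one active arm by $c/\sqrt m$. By Pinsker's inequality, for small $c$ the law of its first $m$ outcomes moves by at most $1/8$ in total variation. Let $E$ be the event that it has fewer than $m$ plays by slot $t$. This event depends on that arm only through those outcomes.

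In the modified instance, $\mathcal R\ge c'\,\mathbf P(E)\,t/\sqrt m$ for a constant $c'>0$. So $\mathbf P(E)\le1/8$ there if $C_1$ is large, and $\mathbf P(E)\le1/4$ in the tied instance. A union bound proves the claim.

Its conclusion is impossible for $t=T$ and $m=\lfloor T/2\rfloor+1$. Therefore $\mathcal R\ge c\sqrt T$.

*Step 3: summing over scales.* Let $\bar{\mathcal R}=C_2\mathcal R$, with $C_2\ge3C_1$ large enough that $\bar{\mathcal R}\ge4\sqrt T$. If $\bar{\mathcal R}>T/2$, the result follows from (4). Otherwise set
$$n=(T/\bar{\mathcal R})^2\in[4,T/16],\qquad s_k=T(n/T)^{2^k-1}.$$
Then $s_0=T$, $s_1=n$, and $s_{k+1}=(s_k/\bar{\mathcal R})^2\le s_k/16$.

Whenever $s_{k+1}\ge1$, condition (14) holds for $t=\lfloor s_k\rfloor$ and $m=2\lfloor s_{k+1}\rfloor$. With probability at least $1/2$, each active arm then has at least $\lfloor s_{k+1}\rfloor$ plays in $(s_{k+1},s_k]$. These intervals are disjoint, and each has more than $s_k/2$ slots. Lemma 4(i) gives
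$$\sum_{k:\,s_{k+1}\ge1}\ \sum_{l\le s_k/2}\kappa_0(l)\min\{l,s_{k+1}\}\le C\,\mathbf E[\mathrm{cut}(a)].$$
Applied to the whole session, it also gives $\Phi_0(n)\le C\,\mathbf E[\mathrm{cut}(a)]$.

For a fixed lag $l$, the omitted indices have $s_k<2l$, so their values $s_{k+1}$ sum to at most $2\min\{l,n\}$. The omitted terms thus total at most $2\Phi_0(n)$. Replacing $\Phi_0$ by $\Phi$ and including the indices with $s_{k+1}<1$ adds $O(\ell\log\log T)=o(\sqrt T)$. By (13),
$$\sum_{k\ge1}\Phi(s_k)\le C\mathcal R.$$
Finally, $T(n/T)^{2^k}$ equals $s_1$ for $k=0$ and is at most $s_k$ for $k\ge1$. Hence $\Psi\le\bar{\mathcal R}+2\sum_{k\ge1}\Phi(s_k)\le C\mathcal R$. □

*Proof of (b).* Let one arm of level $M$ fail with probability $p$, and let all other arms always fail. Let $a_t$ indicate a play of this arm, and put $\lambda=\rho/q_M$. No visible switch can occur, so
$$\frac{u(x_{1:T})}{\alpha_Vq_M^2}=\sum_t(\lambda-\omega_t)Z_t+2\sum_{s<t}\kappa(t-s)Z_sZ_t.$$
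Since $\mathbf E[Z_t\mid\mathcal F_{t-1}]=(1-p)a_t$,
$$\frac{\mathrm{QoE}(T)}{\alpha_Vq_M^2(1-p)}=\mathbf E\big[(\lambda-p\bar\omega)\|a\|+\Gamma(\kappa)\big],\tag{15}$$
where
$$\Gamma(\kappa)=p\sum_ta_t(\bar\omega-\omega_t)+\sum_{s<t}\kappa(t-s)\big(2Z_sa_t-(1-p)(a_s+a_t)\big).$$
The function $\Gamma$ is linear in the kernel. It has mean zero if $a\equiv0$ or $a\equiv1$.

For $\kappa_1$, the mean weight per slot is at most $2\sum_l\kappa_1(l)$. The slots fall short of this maximum by $2\sum_ll\kappa_1(l)$ in total, so the first sum is at most $2\ell$. In the second sum, use $Z_sa_t\le Z_s$. Its mean is then at most
$$(1-p)\,\mathbf E\sum_{s<t}\kappa_1(t-s)(a_s-a_t)\le\ell,$$
by telescoping at each lag. Thus $\mathbf E[\Gamma(\kappa_1)]\le3\ell$.

For $\kappa_0$, write $Z_s=(1-p)a_s+\xi_s$. The second sum becomes
$$-(1-p)\,\mathrm{cut}(a)+2\sum_{s<t}\kappa_0(t-s)\xi_sa_t.$$
Lemmas 4(ii) and 5 now give
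$$\mathbf E[\Gamma(\kappa)]\le-(1-2p-2\sigma_T)\,\mathbf E[\mathrm{cut}(a)]+C\ell.\tag{16}$$

Let $p_0=\lambda/\bar\omega\in[\lambda/2,\frac12-\delta]$. Define instances $+$ and $-$ by $p=p_0-\epsilon$ and $p=p_0+\epsilon$, where $\epsilon\le\min\{\delta,p_0\}/2$. Compare the learner with $a\equiv1$ in the first instance and with $a\equiv0$ in the second. By (15) and (16),
$$\begin{aligned}\mathrm{Reg}_+&\ge c\,\mathbf E_+[\epsilon(T-\|a\|)+\mathrm{cut}(a)]-C\ell,\\ \mathrm{Reg}_-&\ge c\,\mathbf E_-[\epsilon\|a\|+\mathrm{cut}(a)]-C\ell.\end{aligned}$$

For an integer $m$, take $\epsilon=c_1/\sqrt m$. Choose the constant $c_1$ so small that the laws of the arm's first $m$ outcomes are within $1/4$ in total variation. With $m=T$, this gives $\mathbf E_-\|a\|+\mathbf E_+[T-\|a\|]\ge3T/4$. Hence $\mathrm{Reg}^*(T)\ge c\sqrt T$.

Now let $m\le T/2$. If $\mathbf P_-(\|a\|\ge m)<1/4$, then $\mathbf P_+(\|a\|<m)\ge1/2$, so $\mathrm{Reg}_+\ge c\epsilon T-C\ell$. Otherwise $\|a\|\ge m$ with probability at least $1/4$ in instance $-$. On that event, either $\|a\|\ge T/2$, or $\mathrm{cut}(a)\ge\Phi_0(m)/7$ by Lemma 4(i). In all cases,
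$$\mathrm{Reg}^*(T)\ge c\min\{\Phi(m),T/\sqrt m\}-C\ell.$$
Take the least $m\le T/2$ with $\Phi(m)\ge T/\sqrt m$. Then $m\ge T^{2/3}$, and evaluating (3) at $m-1$ gives $\Psi_0\le3T/\sqrt m$. If no such $m$ exists, then $\Psi_0=O(\sqrt T)$. Since $\ell=o(\Psi_0)$, the claim follows in either case. □

**Remark 2** (scope of the lower bound)**.** When $\bar\omega\to1$, part (b) requires $\rho<q_M/2$. Both experimental settings of [1] satisfy this, with $q_M=4$ and $\rho\in\{1,1/5\}$.

Some condition on $\rho$ is necessary. If $M=1$ and $\rho\ge2q_1$, then $u$ is nondecreasing in each $Z_t$. A monotone coupling and (P1) bound the QoE regret by $B$ times the ordinary bandit regret. The latter can be made $O(\sqrt{KT})$ [19], whatever the kernel.

## VI. Regret under Specific Memory Models

We evaluate the bounds for two families, both normalized so that $\bar\omega\to1$.

**Corollary 1.** *Suppose that either $d=d_C$ and $M\ge2$, or $d=d_V$ and $\rho<q_M/2$. Fix all parameters except $T$.*

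*1) Power-law forgetting: If $\kappa(l)=l^{-1-\theta}/(2\zeta(1+\theta))$ with $\theta>0$, then*
$$\mathrm{Reg}^*(T)=\begin{cases}\Theta\big(T^{(2-2\theta)/(3-2\theta)}\big),&0<\theta<1/2,\\ \Theta(\sqrt T),&\theta\ge1/2.\end{cases}$$

*2) Finite memory: Let $\kappa(l)=\mathbb 1\{l\le W\}/(2W)$ with $W=\lfloor T^\chi\rfloor$ and $0\le\chi<1$. Then*
$$\mathrm{Reg}^*(T)=\begin{cases}\Theta(\sqrt T),&\chi<1/2,\\ \Theta(W),&1/2<\chi\le2/3,\\ \Theta(T^{2/3}),&\chi\ge2/3.\end{cases}$$
*For $\chi=1/2$ and $d=d_C$, the order is $\sqrt T\log\log T$.*

*Proof.* By Theorems 1 and 2, it suffices to evaluate (3).

1) For $\theta<1/2$, we have $\Phi(y)\asymp y^{1-\theta}$ on $[1,T/2]$. The series is then of the order of its first term, and both minima have $n\asymp T^{2/(3-2\theta)}$. For $\theta\ge1/2$, we have $\Phi(y)=O(\sqrt y)$, and $n=T/2$ gives $\Psi=O(\sqrt T)$.

2) Here $\Phi(y)\asymp\min\{y,W\}$, so $\Psi_0\asymp\min\{T^{2/3},W+\sqrt T\}$. For $\chi<1/2$, taking $n=T/2$ gives $\Psi=O(\sqrt T+W\log\log T)$. For $\chi>1/2$, take $n=T^{\max\{2-2\chi,\,2/3\}}$. Only $O(1)$ arguments in the series exceed 1, so $\Psi\asymp\Psi_0$.

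For $\chi=1/2$, any $n<T/\ln^2T$ has $T/\sqrt n>\sqrt T\ln T$. Any larger $n$ leaves $\Omega(\log\log T)$ arguments above $W$. Together with (4), this gives $\Psi\asymp\sqrt T\log\log T$. □

The last case shows that the series in (3) cannot be replaced by its first term. For the original QoE of [1], Theorem 1 gives $O(T^{2/3})$ regret with no assumption on gaps or on uniqueness of the best arm.

## VII. Concluding Remarks and Future Work

The two consistency penalties of [1] are the endpoints of a family indexed by the viewer's memory. Under the hypotheses of Corollary 1, a power-law viewer permits $\sqrt T$ regret exactly when the weight on frames older than $l$ slots is $O(l^{-1/2})$. Slower forgetting produces every exponent between $1/2$ and $2/3$.

For squared differences, we have not determined the rate at high risk tolerance, and a factor of at most $\log\log T$ remains for kernels such as the window $W=\sqrt T$. The optimal dependence on $M$ and $N$, and efficient planning for general comparisons, are also open.
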